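# Sharp Finite-Horizon Bounds for Average Cost Semi-Markov Control Processes: A Threshold in the Number of Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the optimal cost up to time $t$ of a semi-Markov control model on Borel spaces can lie from $\rho^*t$, where $\rho^*$ is the optimal ratio average cost. We also determine how much a policy obtained from the optimality equation can lose by time $t$. We assume standard regularity and continuity conditions, and a minorization–drift condition with weight $W$ and contraction constant $\beta$. Holding times have $p$th moments $O(W)$ and mean costs are $O(W^{r/p})$, where $1\le r<p$. The worst-case order of both quantities is $1$, $\log t$ or $t^{r+1-p}$, according as $r+1-p$ is negative, zero or positive.

Our main result concerns the critical case $r+1=p$, which includes the second-moment setting, with at most $m$ controls per state. The worst-case order is then $1$ if $m\beta<1$, $\log\log t$ if $m\beta=1$, and $(\log t)^{\log(m\beta)/\log m}$ if $m\beta>1$. For $m\beta\ge1$ we construct models in which no policy has finite opportunity cost. One has exponential holding times. Another has bounded mean costs, holding times with bounded second moments, and a Doeblin transition law.

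## 1 Introduction

The long-run cost of a semi-Markov control model can be measured by a *time average* or by a *ratio average*. The two may disagree [3]. Conditions for agreement were found by Ross [13] and Schäl [14] for countable state spaces, and by Jaśkiewicz [7] and by Luque-Vásquez and Vega-Amaya [11] for Borel spaces. The argument of [11] rests on a version of Wald's Lemma: under an optimal stationary policy, the cost up to time $t$ is $\rho^*t$ plus boundary terms. In [7] and [11] these terms are only needed to be $o(t)$. We ask how small they really are, uniformly over policies.

The answer governs the *opportunity cost* of a policy [4], that is, its loss against a controller who knows the horizon. There are two reasons to expect a bounded loss once second moments are assumed. In discrete time, weighted-norm stability conditions already give a bounded loss; see Hernández-Lerma and Vega-Amaya [6]. Without control, a second moment bounds the mean overshoot, by Lorden's inequality [10]. That inequality has versions for Markov random walks [5] and for dependent intervals that lie stochastically between two fixed laws [8].

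We show that the answer depends on a competition between stability and the number of controls. Suppose, for instance, that mean costs and second moments of holding times are bounded, holding times are at least $1$, and each state has two controls. Suppose also that each transition returns the system to a fixed state with probability at least $q$.

- If $q>1/2$, some stationary policy has bounded loss.
- If $q=1/2$, there is a model in which every policy loses at least order $\log\log t$ at most horizons $t$.
- If $q<1/2$, the same holds with $(\log t)^{1+\log_2(1-q)}$.

No model in the class forces a larger order of loss. The reason for the threshold is as follows. A plan of $d$ steps survives with probability $(1-q)^d$, but there are $2^d$ such plans. Each of the roughly $\log t$ time scales before the horizon may call for a different plan.

The closest earlier estimate we know is in the corrigendum to [7]. It bounds the mean length of the last sojourn by a sum of tail expectations, which under uniformly bounded second moments gives $O(\log t)$. Lemma 5.2 extends that idea to regeneration cycles. To our knowledge, the threshold $m\beta=1$, the rates on either side of it, and the models attaining them are new. These models also show that a uniform bound asserted in the proof of [11, Lemma 5.2] cannot hold; see Remark 4.13.

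Sections 2 and 3 describe the model and the criteria. Section 4 contains the assumptions, results and examples, and Section 5 the proofs.

We write $\mathbb N_0=\{0,1,\dots\}$, $\nu(u)=\int u\,d\nu$ and $Qu(x,a)=\int u(y)Q(dy|x,a)$. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the model, but not on the initial state, the policy or the horizon. A set $D\subset[0,\infty)$ has *density zero* if the Lebesgue measure of $D\cap[0,T]$ is $o(T)$.

## 2 The model

We use the model $(\mathbf X,\mathbf A,\{A(x)\},Q,G,C)$ of [11].

- States and controls range over Borel spaces $\mathbf X$ and $\mathbf A$.
- The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel and has a measurable selector. The set of all such selectors is $\mathbb F$.
- Given $(x,a)\in\mathbb K$, the next state $y$ has law $Q(\cdot|x,a)$. Given $y$ as well, the holding time has distribution function $G(\cdot|x,a,y)$. We put $F(s|x,a)=\int G(s|x,a,y)Q(dy|x,a)$.
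- A sojourn of length $s$ costs $C(x,a,s)$.

Let $x_n$, $a_n$ and $\delta_{n+1}$ be the $n$th state, control and holding time, and set
$$T_0=0,\qquad T_n=\delta_1+\dots+\delta_n,\qquad N(t)=\sup\{n:T_n\le t\}.$$
A *policy* chooses $a_n\in A(x_n)$, possibly at random, from the history $(x_0,a_0,\delta_1,\dots,\delta_n,x_n)$. This history generates the $\sigma$-algebra $\mathcal F_n$. The class of policies is $\Pi$, and $f\in\mathbb F$ also denotes the *stationary policy* $a_n=f(x_n)$. A policy $\pi$ and an initial state $x$ determine a probability $P_x^\pi$ and an expectation $E_x^\pi$.

## 3 Expected average cost and opportunity cost

The mean holding time and the mean cost are
$$\tau(x,a)=\int s\,F(ds|x,a),\qquad \widehat C(x,a)=\int C(x,a,s)F(ds|x,a).$$
As in [7] and [11], the expected cost up to time $t$ is
$$J_t(\pi,x)=E_x^\pi\sum_{n=0}^{N(t)}\widehat C(x_n,a_n).$$
The time and ratio average costs are, respectively,
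$$J(\pi,x)=\limsup_{t\to\infty}\frac{J_t(\pi,x)}t,\qquad \Phi(\pi,x)=\limsup_{n\to\infty}\frac{E_x^\pi\sum_{k<n}\widehat C(x_k,a_k)}{E_x^\pi T_n}.$$

The optimal cost and the *opportunity cost* at horizon $t$ are
$$J_t^*(x)=\inf_{\pi\in\Pi}J_t(\pi,x),\qquad OC_t(\pi,x)=J_t(\pi,x)-J_t^*(x).$$
A policy has *finite opportunity cost* if $\limsup_{t\to\infty}OC_t(\pi,x)<\infty$ for every $x$.

The definition of $J_t$ charges the last sojourn in full. Remark 4.13 shows that our main lower bound persists when costs stop exactly at time $t$.

## 4 Assumptions and Main Results

Our first hypothesis is a quantitative form of the growth condition of [11].

**Assumption 4.1.** There are a measurable function $W\ge1$ and constants $M>0$ and $1\le r<p$ such that, on $\mathbb K$,
$$\int s^pF(ds|x,a)\le MW(x),\qquad |\widehat C(x,a)|\le MW(x)^{r/p}.$$

We put
$$V=W^{1/p},\qquad U=W^{r/p},\qquad \gamma=r+1-p.$$
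The second-moment setting is $p=2$, $r=1$. It belongs to the *critical case* $\gamma=0$.

**Assumption 4.2.** There are a probability measure $\nu$ with $\nu(W)<\infty$, a measurable function $\phi:\mathbb K\to[0,1]$ and a constant $\beta\in(0,1)$ such that, on $\mathbb K$,
$$Q(\cdot|x,a)\ge\phi(x,a)\nu(\cdot),\qquad QW(x,a)\le\beta W(x)+\phi(x,a)\nu(W).$$

**Assumption 4.3.** For some $\sigma,\varepsilon>0$, we have $F(\sigma|x,a)\le1-\varepsilon$ on $\mathbb K$.

**Assumption 4.4.** For each $x$, the set $A(x)$ is compact and $\widehat C(x,\cdot)$ is lower semicontinuous. The functions $\tau(x,\cdot)$, $\phi(x,\cdot)$ and $Qu(x,\cdot)$, for $u$ bounded and measurable, are continuous.

Assumption 4.4 is automatic when the sets $A(x)$ are finite.

The kernel $\widehat Q=Q-\phi\nu$ is substochastic, so Hölder's inequality gives
$$\widehat Q\,W^{\theta}\le\beta^\theta W^\theta,\qquad 0<\theta\le1. \tag{1}$$
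Also $Q(U\mathbf 1_{\{W>n\}})(x,a)\le n^{r/p-1}[W(x)+\nu(W)]$, uniformly in $a$. Hence $Qu(x,\cdot)$ is continuous for every $u$ in $B_U$, the Banach space of measurable functions with $\sup|u|/U<\infty$. Our models therefore satisfy all the assumptions of [11], with weight $U$. (The requirement there that $\phi(\cdot,f(\cdot))\not\equiv0$ is automatic, since otherwise $1\le E_x^fW(x_n)\le\beta^nW(x)$ for all $n$.)

The next result is known; see [15] and [11, Proposition 5.4].

**Proposition 4.5.** Under Assumptions 4.1–4.4 there exist $\rho^*\in\mathbb R$, $h\in B_U$ and $f^*\in\mathbb F$ such that
$$\Delta(x,a):=\widehat C(x,a)-\rho^*\tau(x,a)+Qh(x,a)-h(x)\ge0,\qquad \Delta(x,f^*(x))=0. \tag{2}$$
For any such triplet, $\rho^*=\Phi(f^*,x)=\inf_\pi\Phi(\pi,x)$ for all $x$.

The boundary terms in Wald's Lemma are controlled by
$$\mathcal E_t(\pi,x)=E_x^\pi\big[(T_{N(t)+1}-t)+U(x_{N(t)})+U(x_{N(t)+1})\big].$$
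For $t\ge3$ define
$$R(t)=\begin{cases}1,&\gamma<0,\\ \log t,&\gamma=0,\\ t^\gamma,&\gamma>0,\end{cases}\qquad\qquad R_{m,\beta}(t)=\begin{cases}1,&m\beta<1,\\ \log\log t,&m\beta=1,\\ (\log t)^{\log(m\beta)/\log m},&m\beta>1.\end{cases}$$

**Theorem 4.6.** Let Assumptions 4.1–4.4 hold.

(a) For all $x\in\mathbf X$ and $t\ge3$,
$$\sup_{\pi\in\Pi}\mathcal E_t(\pi,x)+|J_t^*(x)-\rho^*t|+OC_t(f^*,x)\le K\,[U(x)+R(t)].$$

(b) If $\gamma=0$ and every $A(x)$ has at most $m$ elements, then (a) holds with $R_{m,\beta}$ in place of $R$.

(c) If $\gamma\le0$, then $\sup_{t\ge3}|J_t(f,x)-t\,\Phi(f,x)|<\infty$ for all $f\in\mathbb F$ and $x\in\mathbf X$.

Our main result is that (b) cannot be improved for any $m$ and $\beta$, even if $f^*$ is replaced by a randomized, history-dependent policy.

**Theorem 4.7.** Let $p\ge2$ and $r=p-1$. Let the integer $m\ge2$ and $\beta\in(0,1)$ satisfy $m\beta\ge1$. There is a model satisfying Assumptions 4.1–4.4 with these parameters, with countably many states, $m$ controls per state and exponential holding times, such that for some state $o$ and some $c>0$:

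(a) $J_t^*(o)\le\rho^*t-cR_{m,\beta}(t)$ for all large $t$;

(b) for each $f\in\mathbb F$, $OC_t(f,o)\ge cR_{m,\beta}(t)$ for all large $t$;

(c) for each $\pi\in\Pi$, $OC_t(\pi,o)\ge cR_{m,\beta}(t)$ for all $t$ outside a set of density zero, which may depend on $\pi$.

If $p=2$, the statement also holds with "exponential holding times" replaced by "$W\equiv1$ and $\phi\equiv1-\beta$".

Theorems 4.6(b) and 4.7(c) together give the threshold.

**Corollary 4.8.** Fix $p\ge2$, $r=p-1$, $m\ge1$ and $\beta\in(0,1)$. Consider the models that satisfy Assumptions 4.1–4.4 with these parameters and have at most $m$ controls per state. All of them admit a policy with finite opportunity cost if and only if $m\beta<1$.

Part (a) of Theorem 4.6 is sharp as well.

**Theorem 4.9.** Let $1\le r<p$, $\gamma\ge0$ and $\beta\in(0,1)$. There is a model satisfying Assumptions 4.1–4.4, with countably many states and exponential holding times, in which (a) and (b) of Theorem 4.7 hold with $R$ in place of $R_{m,\beta}$. If $\gamma=0$, so does (c).

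We now describe the models. In each of them, $\nu$ is the unit mass at $o$ and $\phi(x,a)=Q(\{o\}|x,a)$. The holding time is independent of the next state, given the current state and control.

**Example 4.10 (bounded data).** Let $p=2$, $r=1$, $\mathbf X=\mathbb N_0$, $o=0$ and $A(j)=\{1,\dots,m\}$. Control $a$ leads from $j$ to $mj+a$ with probability $\beta$, and otherwise to $o$. The holding time at $j$ is $1+2^{j+4}$ with probability $4^{-j}$, and otherwise $1$. The cost is $C(j,a,s)=-s$.

Second moments of holding times are at most $290$, and $|\widehat C|\le17$. So Assumptions 4.1–4.4 hold with $W\equiv1$. With $\rho^*=-1$ and $h\equiv0$ we have $\Delta\equiv0$.

**Example 4.11 (exponential holding times).** Let $\mathbf X=\mathbb N_0\times\{0,\dots,m\}$, $o=(0,0)$, $A(x)=\{1,\dots,m\}$ and $W(j,b)=2^{pj}$. Under control $a$, the *successor* of $(j,0)$ is $(j,a)$. For $b\ge1$, the successor of $(j,b)$ is
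$$\big(m^2j+m(b-1)+a,\;0\big).$$
From $x$ the system moves to the successor $y$ with probability $\beta W(x)/W(y)\le\beta$, and otherwise to $o$. The drift inequality in Assumption 4.2 is then an equality.

The holding time at $(j,b)$ is exponential with mean $2^j$. Cost accrues at rate $-\beta2^{(r-1)j}$ if $b=0$, and at rate $2^{(r-1)j}$ if $b\ge1$. Assumptions 4.1–4.4 hold, and substitution in (2) gives $\Delta\equiv0$ for
$$\rho^*=0,\qquad h(j,b)=2^{rj}\mathbf 1_{\{b\ge1\}}.$$

**Example 4.12 (a compact control set).** The states are $o$ and the pairs $(j,0)$, $(j,1)$ with $j\ge1$. On the pairs, $W$, $h$, the holding times and the costs are as in Example 4.11. At $o$ we take $W=1$, $h=0$, zero cost, and an exponential holding time of mean $1$.

Let $A(o)=\{0,1,\frac12,\frac13,\dots\}$, and give every other state a single control. The successor of $o$ under control $1/j$ is $(j,0)$, and the successor of $(j,0)$ is $(j,1)$. These transitions follow the rule of Example 4.11. From $(j,1)$, and from $o$ under control $0$, the next state is $o$.

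The law $Q(\cdot|o,a)$ is continuous in $a$ in total variation. Again Assumptions 4.1–4.4 hold, $\rho^*=0$ and $\Delta\equiv0$.

**Remark 4.13.** (a) In Example 4.11, the conclusions of Theorem 4.7 remain true if $J_t$ is replaced by $\widetilde J_t$, the expected integral of the cost rate over $[0,t]$. This is proved at the end of Section 5. For $p=2$, $r=1$, the example is a continuous-time Markov control process with bounded transition rates and bounded cost rates.

(b) The proof of Lemma 5.2 in [11], in the version cited, asserts a bound which in our notation reads $E_x^\pi U(x_{N(t)+1})\le KU(x)$ for all $\pi$ and $t$. In Example 4.11 we have $h\le U$, so Lemma 5.5 below contradicts this bound when $\gamma=0$ and $m\beta\ge1$. The gap is in inequality (30) of [11]: a drift bound need not survive conditioning on the holding times. We use none of these estimates.

## 5 Proofs

Assumptions 4.1–4.4 are in force throughout. We drop the indices from $E_x^\pi$ and $P_x^\pi$ when they are clear.

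**Proof of Proposition 4.5.** For completeness we recall Vega-Amaya's fixed point argument [15]. Put
$$H_\rho u(x)=\min_{a\in A(x)}\big[\widehat C(x,a)-\rho\tau(x,a)+\widehat Qu(x,a)\big],\qquad u\in B_U.$$
The bracket is Borel, and is lower semicontinuous on the compact set $A(x)$. Hence the minimum is Borel and is attained by a selector [1]. By (1), $H_\rho$ is a monotone contraction of $B_U$, and its fixed point $h_\rho$ is Lipschitz in $\rho$.

Since $\tau\ge\varepsilon\sigma$, for $\rho'>\rho$ we have $h_{\rho'}\le h_\rho$, and therefore
$$h_{\rho'}\le H_{\rho'}h_\rho\le h_\rho-(\rho'-\rho)\varepsilon\sigma.$$
So $\nu(h_{\rho^*})=0$ for some $\rho^*$, and $h=h_{\rho^*}$ satisfies (2). The last assertion follows by summing (2) along the process, because $EW(x_n)\le W(x)+\nu(W)/(1-\beta)$ and $ET_n\ge n\varepsilon\sigma$. ■

Part (a) of the first lemma is a local form of a bound of Yushkevich [16]. Part (b) is the Wald identity of [7] and [11]. Part (c) uses Lorden's device of integrating over the level [10].

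**Lemma 5.1.** For all $\pi\in\Pi$ and $x\in\mathbf X$:

(a) the expected number of indices $n$ with $T_n$ in a given interval of length $1$ is at most $c_0=(1+\sigma)/(\varepsilon\sigma)$;

(b) for $t\ge0$,
$$J_t(\pi,x)=\rho^*t+h(x)+E\big[\rho^*(T_{N(t)+1}-t)-h(x_{N(t)+1})\big]+E\sum_{n=0}^{N(t)}\Delta(x_n,a_n); \tag{3}$$

(c) if $\gamma=0$, then $\int_0^T\mathcal E_t(\pi,x)\,dt\le K[W(x)+T]$ for $T\ge0$.

**Proof of Lemma 5.1.** (a) The intervals $[T_n,T_n+\min(\delta_{n+1},\sigma))$ are disjoint. Those that start in the given interval have total length at most $1+\sigma$. Since $E[\min(\delta_{n+1},\sigma)|\mathcal F_n]\ge\varepsilon\sigma$, the claim follows.

(b) The stopping time $S=N(t)+1$ has $ES\le c_0(1+t)$. Summing the drift inequality up to $S\wedge k$ gives
$$(1-\beta)E\sum_{n<S\wedge k}W(x_n)\le W(x)+\nu(W)ES.$$
Letting $k\to\infty$ and applying the drift inequality once more, we get
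$$E\sum_{n=0}^{N(t)}[W(x_n)+W(x_{n+1})]\le K[W(x)+t]. \tag{4}$$
Now sum the identity $\widehat C=\Delta+\rho^*\tau+h-Qh$ over $n\le N(t)$. By (4), all the series are absolutely integrable. As $\{n\le N(t)\}\in\mathcal F_n$, we may replace $\tau(x_n,a_n)$ by $\delta_{n+1}$ and $Qh(x_n,a_n)$ by $h(x_{n+1})$ under the expectation. The sums then telescope to (3).

(c) Here $p\ge2$ and $U=V^{p-1}$. The integral is at most
$$E\sum_{n=0}^{N(T)}\delta_{n+1}\big[\delta_{n+1}+U(x_n)+U(x_{n+1})\big].$$
Apply $\delta^2\le1+\delta^p$ and $\delta U\le\delta^p+W$, then Assumption 4.1 and (4). ■

We next split the process into cycles, following Nummelin [12]. Let $\psi(x,a,y)\in[0,1]$ be a jointly measurable density of $\phi(x,a)\nu$ with respect to $Q(\cdot|x,a)$. Using independent auxiliary randomness, *mark* the index $n+1$ with probability $\psi(x_n,a_n,x_{n+1})$. Let $\mathcal G_n$ be generated by $\mathcal F_n$ and the marks up to $n$. Then
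$$P(n+1\text{ is marked},\ x_{n+1}\in B\mid\mathcal G_n,a_n)=\phi(x_n,a_n)\nu(B), \tag{5}$$
and unmarked transitions have kernel $\widehat Q$.

Let $\zeta_0=0$, and let $\zeta_1<\zeta_2<\cdots$ be the marked indices. The starting time and the size of cycle $i$ are
$$S_i=T_{\zeta_i},\qquad Y_i=\sum_{\zeta_i\le n<\zeta_{i+1}}[V(x_n)+\delta_{n+1}]\ \ge\ \max(1,S_{i+1}-S_i).$$
For the initial cycle we write
$$Y=Y_0=\sum_{d\ge0}Z_d,\qquad Z_d=[V(x_d)+\delta_{d+1}]\mathbf 1_{\{d<\zeta_1\}}.$$
By (1), $E_x^\pi[W(x_d);d<\zeta_1]\le\beta^dW(x)$, so cycles end almost surely. Assumption 4.1 and then Minkowski's inequality give, with $K$ independent of $d$,
$$E_x^\pi Z_d^p\le K\beta^dW(x),\qquad E_x^\pi Y^p\le KW(x). \tag{6}$$

We need two properties of the cycles. First, given $\mathcal G_{\zeta_i}$, the variable $Y_i$ has the law of $Y$ under some policy started at $x_{\zeta_i}$. Second, for $i\ge1$ the state $x_{\zeta_i}$ has law $\nu$ and is independent of $\mathcal G_{\zeta_{i-1}}$. Indeed, for $D\in\mathcal G_{\zeta_{i-1}}$, (5) gives
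$$P(D,\ x_{\zeta_i}\in B)=\nu(B)\sum_nE\big[\phi(x_n,a_n);\,D,\ \zeta_{i-1}\le n<\zeta_i\big],$$
and taking $B=\mathbf X$ shows that the sum equals $P(D)$.

The state $x_{\zeta_i}$ need not be independent of $S_i$, because holding times may depend on the next state. For this reason the next proof measures time from $S_{i-1}$.

**Lemma 5.2.** Let $g_k$, $k\in\mathbb N_0$, be measurable functions such that $E_y^\pi[Y^r;\,5Y>k+1]\le g_k(y)$ for all $y$ and $\pi$. Then, for all $x$, $\pi$ and $t$,
$$\mathcal E_t(\pi,x)\le KU(x)+3c_0\sum_{0\le k\le t}\nu(g_k).$$

**Proof of Lemma 5.2.** Define $I$ by $\zeta_I\le N(t)<\zeta_{I+1}$, so that $S_I\le t<S_{I+1}$. Choose $i_0\in\{I,I+1\}$ with $Y_{i_0}=\max(Y_I,Y_{I+1})$. Each of the three random terms in the definition of $\mathcal E_t$ is at most $Y_{i_0}^r$.

Let $i$ be the largest index not exceeding $i_0$ such that $i=0$ or $Y_{i-1}\le2Y_i$. Then $Y_l\le2^{i-l}Y_i$ for $i\le l\le i_0$. In particular $Y_{i_0}\le Y_i$. If $i\ge1$, we also have
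$$0\le t-S_{i-1}<Y_{i-1}+\sum_{l=i}^{i_0}Y_l\le4Y_i.$$
Put $D_{i,k}=\{k\le t-S_{i-1}<k+1\}$. Since $4Y_i>k$ implies $5Y_i>k+1$, we obtain
$$\mathcal E_t(\pi,x)\le3EY_0^r+3\sum_{0\le k\le t}\ \sum_{i\ge1}E\big[Y_i^r;\ D_{i,k},\ 5Y_i>k+1\big].$$
By the two properties of cycles, the last expectation is at most
$$E[g_k(x_{\zeta_i});D_{i,k}]=\nu(g_k)P(D_{i,k}).$$
Finally, $\sum_iP(D_{i,k})\le c_0$ by Lemma 5.1(a), and $EY_0^r\le KU(x)$ by (6). ■

For Theorem 4.6(b) we must separate the steps of a cycle without losing a factor that grows with their number. Such a factor would spoil the rate when $m\beta=1$.

Let $p\ge2$. For $s\ge1$ and $z\ge0$ put
$$\Psi_s(z)=\frac{z^{p+1}}{(s+z)^2}.$$
With $w=z/(s+z)$, the derivative is $z^{p-2}w^2(p+1-2w)$, which is nonnegative and nondecreasing in $z$. So $\Psi_s$ is increasing and convex. Moreover $\Psi_s(\lambda z)\le\lambda^{p+1}\Psi_s(z)$ for $\lambda\ge1$, and
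$$z^{p-1}\mathbf 1_{\{5z>s\}}\le36\,\Psi_s(z),\qquad \Psi_s(z)\le\frac{z^p}s,\qquad \sum_{s=1}^\infty\Psi_s(z)\le z^p. \tag{7}$$

We use the Burkholder–Davis–Gundy inequality [2, Theorem 1.1] in the following form. Let $\Psi$ be convex and increasing, with $\Psi(0)=0$ and $\Psi(2z)\le K_0\Psi(z)$. Then every martingale $(L_n)$ with $L_0=0$ satisfies
$$E\Psi\big(\sup_n|L_n|\big)\le K\,E\Psi\Big(\big[\textstyle\sum_n(L_{n+1}-L_n)^2\big]^{1/2}\Big),$$
where $K$ depends only on $K_0$.

**Lemma 5.3.** If $p\ge2$, then $E_y^\pi\Psi_s(Y)\le K\sum_{d\ge0}E_y^\pi\Psi_s(Z_d)$, with $K$ independent of $s$, $y$ and $\pi$.

**Proof of Lemma 5.3.** Choose $\kappa\in(0,1]$ with $\theta:=\beta^{1/p}+\kappa M^{1/p}<1$. Put $X_0=V(x_0)$ and
$$X_d=V(x_d)\mathbf 1_{\{d<\zeta_1\}}+\kappa\,\delta_d\mathbf 1_{\{d\le\zeta_1\}},\qquad d\ge1.$$
By (1) and Assumption 4.1, $E[X_{d+1}|\mathcal G_d]\le\theta X_d$. With $\bar X=\sum_dX_d$ and $X^*=\sup_dX_d$, we have
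$$\kappa Y\le\bar X\le Y,\qquad X^*\le2\sup_dZ_d. \tag{8}$$

Let $L$ be the martingale that starts at $0$ and has increments $X_{d+1}-E[X_{d+1}|\mathcal G_d]$. Summing the increments gives
$$(1-\theta)\bar X\le X^*+\sup_n|L_n|.$$
Each increment has modulus at most $\max(X_d,X_{d+1})$, so the squared increments sum to at most $2X^*\bar X$. Also $X^*\le(X^*\bar X)^{1/2}$. The Burkholder–Davis–Gundy inequality therefore yields
$$E\Psi_s(\bar X)\le K_1E\Psi_s\big((X^*\bar X)^{1/2}\big),$$
where $K_1\ge1$ depends only on $p$ and $\theta$.

Take $\lambda=1/(2K_1)$. Since $(X^*\bar X)^{1/2}\le\max(\lambda\bar X,X^*/\lambda)$ and $\Psi_s(\lambda z)\le\lambda\Psi_s(z)$,
$$E\Psi_s(\bar X)\le\tfrac12E\Psi_s(\bar X)+K_1\lambda^{-p-1}E\Psi_s(X^*).$$
The left side is finite by (6) and (7). Hence $E\Psi_s(\bar X)\le KE\Psi_s(X^*)$, and (8) completes the proof. ■

**Proof of Theorem 4.6.** By (2) and (3),
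$$J_t(\pi,x)\ge\rho^*t+h(x)-K\mathcal E_t(\pi,x),\qquad J_t(f^*,x)\le\rho^*t+h(x)+K\mathcal E_t(f^*,x). \tag{9}$$
So in (a) and (b) it suffices to bound $\mathcal E_t$.

(a) By (6) and Markov's inequality, Lemma 5.2 applies with $g_k=KW\,(k+1)^{r-p}$. The claim follows because $\sum_{k\le t}(k+1)^{\gamma-1}\le KR(t)$.

(b) Now $r=p-1$ and $p\ge2$. Let $\pi^0$ be the policy that always chooses uniformly from $A(x_n)$. It is measurable because, by the Lusin–Novikov theorem [9, Theorem 18.10], $\mathbb K$ is a countable disjoint union of Borel graphs.

At any history, an arbitrary policy gives each control at most $m$ times the probability that $\pi^0$ gives it. The variable $Z_d$ involves only the first $d+1$ controls. Hence
$$E_y^\pi\Psi_s(Z_d)\le m^{d+1}E_y^{\pi^0}\Psi_s(Z_d).$$
By (6) and (7), the left side is also at most $K\beta^dW(y)/s$. In view of (7) and Lemma 5.3, we may therefore apply Lemma 5.2 with
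$$g_k(y)=K\sum_{d\ge0}\min\Big\{m^{d}E_y^{\pi^0}\Psi_{k+1}(Z_d),\ \frac{\beta^dW(y)}{k+1}\Big\}.$$

The policy $\pi^0$ does not depend on $k$, so we can sum over $k$ inside its expectation. The last inequality of (7), together with (6), gives
$$\sum_{0\le k\le t}\nu(g_k)\le K\sum_{d\ge0}\min\{(m\beta)^d,\ \beta^d\log t\}.$$
This is bounded if $m\beta<1$. Otherwise $m\ge2$, and we put $d_0=\lceil\log_m\log t\rceil$. The terms with $d\ge d_0$ add up to at most $(m\beta)^{d_0}/(1-\beta)$. So the whole sum is at most
$$K\sum_{d\le d_0}(m\beta)^d\le KR_{m,\beta}(t).$$

(c) Restrict the controls to $A(x)=\{f(x)\}$. Apply (a) if $\gamma<0$, and (b) with $m=1$ if $\gamma=0$. ■

We turn to the lower bounds. Define the *terminal gain* by
$$\Gamma_t=T_{N(t)+1}-t\ \ \text{in Example 4.10},\qquad \Gamma_t=h(x_{N(t)+1})\ \ \text{in Examples 4.11 and 4.12}.$$
In every case $\Gamma_t\ge0$, and (3) reduces to
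$$J_t(\pi,o)=\rho^*t-E_o^\pi\Gamma_t. \tag{10}$$
The cycles are now the excursions from $o$. In Examples 4.10 and 4.11 define $\alpha$ by $\beta=m^{-\alpha}$. In Example 4.12 put $\alpha=0$.

**Lemma 5.4.** In each example there is $c>0$ with the following property. For every $j\ge5$ there is a deterministic rule for one excursion, called *plan $j$*, under which
$$E_o[\Gamma_s;\,S_1>s]\ge c\,j^{-\alpha}2^{(r-p)j}\qquad\text{whenever }2^{j+2}\le s<2^{j+3}.$$

**Proof of Lemma 5.4.** The *target* is the state $j$ in Example 4.10 and the state $(j,0)$ in the other two. Exactly one sequence of controls can lead from $o$ to the target within an excursion. Plan $j$ uses these controls, and afterwards any fixed selector.

We first bound the probability of reaching the target.

- In Example 4.10, the depth $d$ of $j$ in the $m$-ary tree satisfies $m^{d-1}\le j$. The probability is $\beta^d\ge\beta j^{-\alpha}$.
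- In Example 4.11, the depth $d$ of $j$ in the $m^2$-ary tree satisfies $m^{2(d-1)}\le j$. The ratios of weights telescope, so the probability is $\beta^{2d}2^{-pj}\ge\beta^2j^{-\alpha}2^{-pj}$.
- In Example 4.12 it is $\beta2^{-pj}$.

Conditioning on reaching the target does not change the laws of the holding times along the way. The conditional mean travel time is at most $\sum_{i<j}(1+16\cdot2^{-i})\le j+32$ in Example 4.10, and at most $2\sum_{i<j}2^i$ in the others. Both bounds are at most $2^{j+1}$. So with conditional probability at least $1/2$, the target is reached by time $2^{j+2}\le s$.

In Example 4.10, the sojourn at the target is then long with probability $4^{-j}$. In that event $S_1>s$ and $\Gamma_s\ge2^{j+3}$.

In the other two examples, with probability $\beta e^{-8}$ the sojourn exceeds $2^{j+3}$ and ends in a move to the successor. In that event $S_1>s$ and $\Gamma_s=2^{rj}$.

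Multiplying these factors proves the lemma. ■

**Lemma 5.5.** In each example there are constants $c>0$ and $j_0$, and policies $\pi^t$, such that
$$E_o^{\pi^t}\Gamma_t\ge c\sum_{j_0\le j\le\log_2t-3}j^{-\alpha}2^{\gamma j}.$$

**Proof of Lemma 5.5.** We first show that excursions start frequently under every policy. Let $u\ge0$ and $\ell\ge1$. If no $S_i$ lies in $(u,u+\ell]$, then some $i$ has $S_i\le u$ and $Y_i>\ell+u-S_i$. By (6) and Lemma 5.1(a), this event has probability at most
$$K\,E\sum_{i:\,S_i\le u}(\ell+u-S_i)^{-p}\le Kc_0\sum_{k\ge0}(\ell+k)^{-p}.$$
Since $p>1$, we can fix $\ell$ so that this is at most $1/2$. Choose $j_0\ge5$ with $2^{j_0}\ge\ell$.

For $j_0\le j\le\log_2t-3$, the window
$$I_j=(t-2^{j+3},\,t-2^{j+2}]$$
lies in $(0,t]$ and contains at least $2^{j+1}/\ell$ disjoint intervals of the form $(u,u+\ell]$. Under every policy, the expected number of excursions starting in $I_j$ is therefore at least $2^j/\ell$.

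The windows are disjoint. Let $\pi^t$ follow plan $j$ during each excursion that starts in $I_j$, and a fixed selector during all other excursions. This is a policy, because the starting time of the current excursion is a function of the history. Conditioning at the start of each excursion and using Lemma 5.4, we obtain
$$E\Gamma_t=\sum_iE[\Gamma_t;\,S_i\le t<S_{i+1}]\ge c\sum_jj^{-\alpha}2^{(r-p)j}\,E\,\#\{i:S_i\in I_j\}.$$
The bound on the number of excursions completes the proof. ■

**Proof of Theorem 4.7.** Take Example 4.11, or Example 4.10 for the last assertion. Here $\gamma=0$ and $1-\alpha=\log(m\beta)/\log m\ge0$. So for large $t$ the sum in Lemma 5.5 is at least a constant times $R_{m,\beta}(t)$. With (10), this gives a constant $c_1>0$ such that
$$J_t^*(o)\le J_t(\pi^t,o)\le\rho^*t-c_1R_{m,\beta}(t)\qquad\text{for large }t.$$
This proves (a). We prove (b) and (c) with $c=c_1/2$.

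Since $\Delta\equiv0$, every $f\in\mathbb F$ has ratio cost $\rho^*$. By Theorem 4.6(c), $J_t(f,o)-\rho^*t$ is bounded. As $R_{m,\beta}(t)\to\infty$, (b) follows.

For an arbitrary policy $\pi$, (9) and $h(o)=0$ give
$$OC_t(\pi,o)\ge c_1R_{m,\beta}(t)-K\mathcal E_t(\pi,o)\qquad\text{for large }t.$$
Let $D=\{t\ge3:K\mathcal E_t(\pi,o)>c_1R_{m,\beta}(t)/2\}$ and fix $\Lambda>0$. Outside a bounded interval, $D$ is contained in $\{t:\mathcal E_t(\pi,o)>\Lambda\}$. By Lemma 5.1(c) and Markov's inequality, the latter set has upper density at most $K/\Lambda$. Since $\Lambda$ is arbitrary, $D$ has density zero, which proves (c). ■

**Proof of Theorem 4.9.** Take Example 4.12. Since $\alpha=0$, the sum in Lemma 5.5 is at least $cR(t)$ for large $t$, and (10) gives (a). A stationary policy started at $o$ visits at most three states, so $J_t(f,o)$ is bounded by (10). This gives (b). When $\gamma=0$, (c) follows from Lemma 5.1(c) exactly as above. ■

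**Proof of Remark 4.13(a).** By lack of memory, the part of the last sojourn after time $t$ has expected cost $E\widehat C(x_{N(t)},a_{N(t)})$. The next state is conditionally independent of the holding time, so $Eh(x_{N(t)+1})=E\,Qh(x_{N(t)},a_{N(t)})$. Since $\widehat C+Qh=h$, (10) gives
$$\widetilde J_t(\pi,o)=-E_o^\pi h(x_{N(t)}).$$

We may thus repeat the argument with terminal gain $h(x_{N(t)})$. In Lemma 5.4 take $(j,1)$ as the target, which multiplies the probability of reaching it by $\beta$. The conditional mean travel time is at most $3\cdot2^j$, so the target is reached by time $2^{j+2}$ with conditional probability at least $1/4$. The sojourn there exceeds $2^{j+3}$ with probability $e^{-8}$, and the gain is then $2^{rj}$. Hence Lemmas 5.4 and 5.5 still hold, and they give Theorem 4.7(a) for $\widetilde J_t$.

Finally, $|\widetilde J_t(\pi,o)|\le\mathcal E_t(\pi,o)$. Part (b) follows from Theorem 4.6(b) applied with $A(x)=\{f(x)\}$, and part (c) from Lemma 5.1(c). ■
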